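# Without a Common Clock, Small Gain Is the Exact Limit of Size-Independent Local Control in Homogeneous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional data-driven sliding mode control stabilizes a network under a small-gain condition. We determine how much more coupling other local controllers can tolerate while keeping an $L_2$ gain bound that is independent of the network size. The networks consist of identical subsystems with matched nonlinearities and perturbations, coupled by an unknown constant matrix of norm at most $r$. All subsystems run the same controller, which reads the local state and the total interconnection input. It may be nonlinear, discontinuous, adaptive, and time-varying. Let $\varrho$ be the $H_\infty$ margin of one subsystem. We prove that, if the local clocks may differ by $\delta$, the worst-case gain $g$ satisfies $1+r^2g^2\ge e^{2(r-\varrho)\delta}$. Under arbitrary clock offsets, the optimal gain is exactly $1/(\varrho-r)$ for $r<\varrho$ and is infinite otherwise. Given noise-free data of full rank, a semidefinite program and an integral sliding mode controller approach this value. With a common clock, the exact limit is instead a Hautus-type margin $\tau$. For an unstable chain of order $n$, we obtain $\varrho\le 2^{2-n}$ and $\tau=\sin(\pi/n)$.

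**Index Terms.** Large-scale networks, converse small-gain theorems, data-driven control, integral sliding mode control, clock synchronization.

## I. Introduction

Large networks are usually controlled one subsystem at a time, with the influence of the neighbors treated as a disturbance. Samari, Incremona, Ferrara, and Lavaei [1] carry out such a design from data. A semidefinite program (SDP) cancels the matched nonlinearities and provides a quadratic Lyapunov function. An integral sliding mode (ISM) term [2] removes the matched perturbations. A small-gain test then gives stability of the network, with constants that need not deteriorate as subsystems are added. Related tests are now available for infinite networks [3].

The conservatism analysis in [1] notes that the test is only sufficient, and there is reason to expect a large loss. Small-gain reasoning protects each subsystem against an arbitrary signal, whereas the actual coupling is a constant matrix. A nonlinear or adaptive controller might learn to predict its input and tolerate much stronger coupling.

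We show that, for size-independent guarantees, any such improvement requires the local controllers to agree on the time.

### A. Related Work on the Necessity of Small Gain

For linear time-invariant controllers, the limit follows from the theory of the complex stability radius [4], and static feedback approaches the optimal margin [5]. Nonlinear and time-varying controllers bring no advantage against unstructured dynamic uncertainty [6]. Converse small-gain theorems also hold for nonlinear systems with fading memory when the perturbation is an operator [7].

In [6] and [7], the perturbation has dynamics of its own. Here it is a constant matrix, and Section V shows that the corresponding converse is false for time-varying controllers. A proof must therefore use the disagreement between the clocks.

Our argument borrows three ideas. Multipliers are obtained by convex separation, as in [8], [9]. Replication closes a duality gap, as in [10]. Kernels with one positive square are handled as in Pick interpolation [11].

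### B. Related Work on Periodic Control

Periodic feedback can remove decentralized fixed modes [12], enlarge gain margins [13], and stabilize finitely many decentralized plants at once [14]. Compact families of plants of fixed dimension can be handled centrally, by periodic probing [15] or by nonlinear dynamic feedback [16]. Section V uses probing in the spirit of [12], [15], with one controller for networks of every size.

### C. Main Contribution

We consider identical subsystems with identical local controllers that know only a norm bound $r$ on the coupling. Performance is the worst-case $L_2$ gain over all network sizes.

1. For every such controller, exceeding the margin $\varrho$ forces a gain that is exponential in the clock skew (Theorem 1). This is the main result. To our knowledge, it is the first converse small-gain theorem for arbitrary nonlinear local controllers that uses only constant coupling matrices.
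2. Under arbitrary clock offsets, the optimal gain is $1/(\varrho-r)$ for $r<\varrho$ and infinite otherwise. The architecture of [1], with one matrix inequality changed, approaches it (Theorem 2 and Corollary 1).
3. The hypothesis on the clocks cannot be dropped. With zero skew the limit is $\tau$ (Theorem 3), which can exceed $\varrho$ by a factor exponential in the subsystem order.

## II. Problem Formulation

### A. Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for operator norms and for the norm of $L^2=L^2[0,\infty)$. The inner product is $\langle f,h\rangle=\int_0^\infty f^*h$, and $\hat f$ is the Laplace transform of $f$. The space $H^1$ consists of the locally absolutely continuous $f$ with $f,\dot f\in L^2$, with no condition on $f(0)$.

Signals are extended by zero to negative times, and $(\mathsf S_sf)(t)=f(t-s)$. An operator on scalar signals acts on vector signals componentwise.

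### B. Individual Subsystems

As in [1], each subsystem has the form

$$\dot x_i=Ax_i+B\big(F\mathcal M(x_i)+u_i+\gamma_i\big)+d_i .\tag{1}$$

Here $x_i\in\mathbb R^n$, and $B\in\mathbb R^{n\times m}$ has rank $m<n$. The dictionary $\mathcal Z(x)=[x;\mathcal M(x)]\in\mathbb R^z$ is known, is continuously differentiable, and vanishes at the origin. The matched perturbation satisfies $|\gamma_i|\le\Gamma$.

Let $P$ be the orthogonal projection onto the column space of $B$, and let $Q=I-P$. Whatever the controller, Carathéodory and Filippov solutions of (1) satisfy

$$Q(\dot x_i-Ax_i-d_i)=0\quad\text{almost everywhere.}\tag{2}$$

**Definition 1 (Margins).** Let $\mathcal P$ be the space of $H^1$ functions with values in $\ker B^\top$. For $\epsilon\ge0$, define

$$\varrho(\epsilon)=\inf_{0\ne p\in\mathcal P}\frac{\|\dot p+(A-\epsilon I)^\top p\|}{\|p\|},\qquad \varrho=\varrho(0),$$

$$\tau=\min\{|(A^\top-\lambda I)p| : \operatorname{Re}\lambda\ge0,\ p\in\mathbb C^n,\ B^\top p=0,\ |p|=1\}.$$

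The infimum is the same for real and for complex $p$. The triangle inequality gives $\varrho(\epsilon)\le\varrho+\epsilon$, and testing with exponentials gives $\varrho\le\tau$.

Section IV shows that $1/\varrho$ is the optimal $H_\infty$ gain of one subsystem. The number $\tau$ is a feedback-invariant distance to unstabilizability (cf. [17]).

### C. Interconnected Network

A network consists of $N\ge1$ copies of (1) with

$$d_i=\sum_{j\ne i}D_{ij}x_j+e_i .\tag{3}$$

The matrix $D=\{D_{ij}\}$ is real and constant, with zero diagonal blocks. The signal $e=[e_1;\dots;e_N]\in L^2$ is a disturbance in the interconnection channels. The networks of [1] have $e=0$.

**Definition 2 (Local Controller).** A local controller is a causal rule that produces $u_i$ from the past of $(x_i,d_i)$ and the time elapsed since it was switched on. All subsystems use the same rule, which does not depend on $N$ or $D$.

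For every switch-on time $t_i\le0$ and every $d_i\in L^2$, with $\gamma_i=0$, the closed-loop subsystem must have at least one forward-complete solution with $x_i=0$ up to time $0$. A network solution is a tuple of closed-loop subsystem solutions that satisfies (3).

No continuity, finite memory, or uniqueness is assumed. The rule may use exact knowledge of $A$, $B$, and $F$.

**Definition 3 (Network Gain).** For a local controller, $r>0$, and $\delta\in[0,\infty]$, let $g(r,\delta)$ be the least constant such that

$$\|x\|\le g(r,\delta)\,\|e\|$$

for all $N$, all $\|D\|\le r$, all switch-on times with $-\delta\le t_i\le0$, all admissible $e$ and $\gamma_i$ acting on $t\ge0$, and all solutions at rest up to time $0$. Let $g_a(r,\delta)\le g(r,\delta)$ be the same quantity restricted to acyclic networks with $\gamma_i=0$.

We call $\delta$ the *clock skew*.

**Remark 1 (Time-Invariant Controllers).** If a controller is time-invariant and starts at an equilibrium, its switch-on time is immaterial, so its gains do not depend on $\delta$. This covers memoryless sliding mode laws and the controller of [1], which uses the neighbors' states only through their total contribution $d_i$.

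## III. Lower Bound

We first extract a quadratic multiplier from the network gain. We then average it over the clock offsets and compare the result with the ordinary $L^2$ norm.

In the three lemmas below, fix a local controller, $r>0$, and $0<\delta<\infty$, and suppose that $g=g_a(r,\delta)$ is finite. Put

$$\epsilon=\frac{1}{2\delta}\ln(1+r^2g^2).\tag{4}$$

Let $\mathcal T$ be the set of pairs $(d,x)$ of a single subsystem that is switched on at $-\delta$ and is at rest up to time $0$, with $d\in L^2$ and $\gamma=0$. Every $d\in L^2$ occurs in such a pair, and the case $N=1$ gives $x\in L^2$.

For $0\le s\le\delta$, the pair $(\mathsf S_sd,\mathsf S_sx)$ is a solution for the switch-on time $s-\delta$. Let $\mathcal T_\delta$ be the set of all these delayed pairs.

**Lemma 1 (Existence of a Multiplier).** There is a self-adjoint operator $\Psi_0$ on real scalar $L^2$ such that $I\preceq\Psi_0\preceq(1+r^2g^2)I$ and

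$$r^2\langle x,\Psi_0x\rangle\le\langle d,\Psi_0d\rangle\qquad\forall(d,x)\in\mathcal T_\delta .$$

*Proof.* Take $k$ pairs $(d_j,x_j)\in\mathcal T_\delta$, with repetitions allowed, and stack them into $\mathbb R^{kn}$-valued signals $\mathbf d$ and $\mathbf x$. For such a signal $\mathbf y$ and a scalar signal $f$, set $U_{\mathbf y}f=\int_0^\infty\mathbf yf$. Then $\operatorname{tr}(\Lambda U_{\mathbf y}^*U_{\mathbf y})=\langle\mathbf y,\Lambda\mathbf y\rangle$ for every bounded operator $\Lambda$.

Let $R$ be the positive part of the finite-rank operator $U_{\mathbf d}^*U_{\mathbf d}-r^2U_{\mathbf x}^*U_{\mathbf x}$. For all $f$,

$$|U_{\mathbf d}f|^2\le|rU_{\mathbf x}f|^2+\|R^{1/2}f\|^2 .$$

As in Douglas' lemma [18], the map $(rU_{\mathbf x}f,R^{1/2}f)\mapsto U_{\mathbf d}f$ is therefore well defined and extends to a contraction $[C_1\ C_2]$. The signal $\mathbf e=\mathbf d-rC_1\mathbf x$ satisfies $U_{\mathbf e}=C_2R^{1/2}$, so $\|\mathbf e\|^2\le\operatorname{tr}R$.

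Build a network with $\ell$ layers of $k$ subsystems. In each layer, give the $j$-th subsystem the switch-on time of $(d_j,x_j)$. Couple each layer to the next by the matrix $rC_1$. This network is acyclic and has $\|D\|\le r$.

Apply the disturbance $\mathbf d$ to the first layer and $\mathbf e$ to every other layer. Since $rC_1\mathbf x+\mathbf e=\mathbf d$, there is a solution in which every layer has state $\mathbf x$. Hence

$$\ell\|\mathbf x\|^2\le g^2\big(\|\mathbf d\|^2+(\ell-1)\operatorname{tr}R\big).$$

Letting $\ell\to\infty$ gives $\|\mathbf x\|^2\le g^2\operatorname{tr}R$.

On the set $\mathcal C=\{\Lambda=\Lambda^*:0\preceq\Lambda\preceq g^2I\}$, define

$$\varphi_{d,x}(\Lambda)=\langle d,\Lambda d\rangle-r^2\langle x,\Lambda x\rangle-\|x\|^2 .$$

Choosing $\Lambda$ as $g^2$ times the projection onto the range of $R$ shows that

$$\max_{\Lambda\in\mathcal C}\sum_{j=1}^k\varphi_{d_j,x_j}(\Lambda)\ge g^2\operatorname{tr}R-\|\mathbf x\|^2\ge0 .\tag{5}$$

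In the weak operator topology, $\mathcal C$ is compact and each $\varphi_{d,x}$ is continuous and affine. The image of $\mathcal C$ under $(\varphi_{d_j,x_j})_{j\le k}$ is thus a compact convex subset of $\mathbb R^k$.

Suppose this image missed the nonnegative orthant. Strict separation would give weights $\alpha_j\ge0$ with $\max_{\mathcal C}\sum_j\alpha_j\varphi_{d_j,x_j}<0$. These weights can be taken rational, hence integer. Repeating the $j$-th pair $\alpha_j$ times would then contradict (5).

The closed sets $\{\varphi_{d,x}\ge0\}$ therefore have the finite intersection property, so some $\Lambda\in\mathcal C$ lies in all of them. With $\Psi_0=I+r^2\Lambda$, we obtain

$$\langle x,\Psi_0x\rangle\le\langle d,\Lambda d\rangle\le r^{-2}\langle d,\Psi_0d\rangle .\qquad∎$$

Extend $\Psi_0$ to complex signals, and define $\Psi$ by

$$\langle f,h\rangle_\Psi=\langle f,\Psi h\rangle=\int_0^\delta e^{2\epsilon s}\langle\mathsf S_sf,\Psi_0\mathsf S_sh\rangle\,ds .$$

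The operator $\Psi$ is real, self-adjoint, and bounded, and $\Psi\succeq\delta I$.

**Lemma 2 (Averaged Multiplier).**

(a) $r\|x\|_\Psi\le\|d\|_\Psi$ for all $(d,x)\in\mathcal T$.

(b) $\operatorname{Re}\langle\epsilon f-\dot f,f\rangle_\Psi\ge0$ for all $f\in H^1$ with $f(0)=0$.

*Proof.* Part (a) follows by integrating the inequality of Lemma 1 over $s$.

For (b), the condition $f(0)=0$ makes $s\mapsto\mathsf S_sf$ continuously differentiable in $L^2$, with derivative $-\mathsf S_s\dot f$. Put $\phi(s)=\langle\mathsf S_sf,\Psi_0\mathsf S_sf\rangle$. By (4) and the bounds on $\Psi_0$,

$$2\operatorname{Re}\langle\epsilon f-\dot f,f\rangle_\Psi=\int_0^\delta\frac{d}{ds}\big(e^{2\epsilon s}\phi(s)\big)\,ds=(1+r^2g^2)\phi(\delta)-\phi(0)\ge0 .\qquad∎$$

The operator $\Psi$ need not commute with delays, so spectral factorization is not available. The next lemma shows that the one-sided property (b) is enough.

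**Lemma 3 (Kernel Comparison).** Let $\lambda_1,\dots,\lambda_k$ have real parts greater than $\epsilon$. Set $E_j(t)=e^{-\lambda_jt}$ and

$$G_{jl}=\langle E_j,\Psi^{-1}E_l\rangle,\qquad \Omega_{jl}=(\bar\lambda_j+\lambda_l-2\epsilon)G_{jl}.$$

Then every $\Omega_{jl}$ is nonzero, and $\{1/\Omega_{jl}\}\succeq0$.

*Proof.* Fix $\nu>\epsilon$, and let $V$ be the causal stable filter with transfer function

$$b(\lambda)=\frac{\lambda-\epsilon-\nu}{\lambda-\epsilon+\nu}.$$

Every $h\in L^2$ can be written as $h=\dot f-\epsilon f+\nu f$ with $f\in H^1$ and $f(0)=0$. Then $Vh=\dot f-\epsilon f-\nu f$, and Lemma 2(b) gives

$$\|Vh\|_\Psi^2-\|h\|_\Psi^2=4\nu\operatorname{Re}\langle\epsilon f-\dot f,f\rangle_\Psi\ge0 .$$

Let $V^\dagger$ be the adjoint of $V$ for $\langle\cdot,\cdot\rangle_\Psi$. If $y=Vh$, then

$$\|y\|_\Psi^2=\langle V^\dagger y,h\rangle_\Psi\le\|V^\dagger y\|_\Psi\|y\|_\Psi .$$

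Thus $\|y\|_\Psi\le\|V^\dagger y\|_\Psi$ on the range of $V$. By the Paley–Wiener theorem, this range is the hyperplane $\hat y(\epsilon+\nu)=0$.

The functions $y_j=\Psi^{-1}E_j$ satisfy $\langle y_j,h\rangle_\Psi=\hat h(\bar\lambda_j)$ for all $h$. Consequently $V^\dagger y_j=b(\lambda_j)y_j$, and for $y=\sum_jc_jy_j$,

$$\|y\|_\Psi^2-\|V^\dagger y\|_\Psi^2=\sum_{j,l}\bar c_jc_l\big(1-\overline{b(\lambda_j)}\,b(\lambda_l)\big)G_{jl}=2\nu\sum_{j,l}\overline{c_j'}\,c_l'\,\Omega_{jl},$$

where $c_j'=c_j/(\lambda_j-\epsilon+\nu)$. This form is nonpositive under one linear constraint on $c$. Hence the Hermitian matrix $\Omega$ has at most one positive eigenvalue.

We can therefore write $\Omega_{jl}=\bar a_ja_l-v_j^*v_l$ with scalars $a_j$ and vectors $v_j$. Since $\Omega_{jj}>0$, we have $|v_j|<|a_j|$, and so

$$\frac1{\Omega_{jl}}=\frac1{\bar a_ja_l}\sum_{i=0}^\infty\Big(\frac{v_j^*v_l}{\bar a_ja_l}\Big)^i .$$

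Each term is a positive semidefinite matrix by the Schur product theorem. ∎

We can now state the main result.

**Theorem 1 (Cost of Clock Skew).** Let $r>0$ and $0<\delta<\infty$. If a local controller has $g=g_a(r,\delta)<\infty$, then

$$r\le\varrho\Big(\frac{\ln(1+r^2g^2)}{2\delta}\Big).\tag{6}$$

In particular,

$$1+r^2g^2\ \ge\ e^{2(r-\varrho)\delta}.\tag{7}$$

*Proof.* Take a real $p\in\mathcal P$, and put $q=\dot p+A^\top p$. Choose $(d,x)\in\mathcal T$ with $d=\Psi^{-1}p$. By (2), $Qx\in H^1$. Since $x(0)=0$, integration by parts gives $\langle p,d\rangle=-\langle q,x\rangle$. The Cauchy–Schwarz inequality and Lemma 2(a) then give

$$\langle p,\Psi^{-1}p\rangle\le\langle q,\Psi^{-1}q\rangle^{1/2}\|x\|_\Psi\le r^{-1}\langle q,\Psi^{-1}q\rangle^{1/2}\langle p,\Psi^{-1}p\rangle^{1/2}.$$

Therefore

$$\langle q,\Psi^{-1}q\rangle\ge r^2\langle p,\Psi^{-1}p\rangle .\tag{8}$$

Adding the inequalities for the real and imaginary parts extends (8) to complex $p$.

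Let $\operatorname{Re}\lambda_j>\epsilon$, let $p_j\in\mathbb C^n$ satisfy $B^\top p_j=0$, and put $q_j=(A^\top-\lambda_jI)p_j$. Applying (8) to all combinations $p=\sum_jc_jE_jp_j$ yields

$$\big\{(q_j^*q_l-r^2p_j^*p_l)\,G_{jl}\big\}\succeq0 .$$

Take the Schur product with the matrix $\{1/\Omega_{jl}\}$ of Lemma 3 and sum the entries:

$$\sum_{j,l}\frac{q_j^*q_l-r^2p_j^*p_l}{\bar\lambda_j+\lambda_l-2\epsilon}\ge0 .$$

The left side equals $\|\dot w+(A-\epsilon I)^\top w\|^2-r^2\|w\|^2$ for $w(t)=\sum_je^{-(\lambda_j-\epsilon)t}p_j$.

Such sums are dense in $\mathcal P$ for the $H^1$ norm. Indeed, $w\mapsto w-\dot w$ is an isomorphism from $H^1$ onto $L^2$ that sends each decaying exponential to a nonzero multiple of itself. These exponentials span a dense subspace of $L^2$, by uniqueness of the Laplace transform.

Hence $\varrho(\epsilon)\ge r$, which is (6). Inequality (7) follows from $\varrho(\epsilon)\le\varrho+\epsilon$. ∎

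## IV. Data-Driven Framework

We now match the lower bound for $\delta=\infty$, using the data and the controller structure of [1]. The link between $\varrho$ and a matrix inequality is classical in substance [5]. We include a proof because the control input is not penalized here.

Collect exact samples from one subsystem with $\gamma=0$. Let $\mathcal U$, $\Delta$, and $\mathcal X$ have the sampled values of $u$, $\mathcal Z(x)$, and $\dot x-d$ as columns, so that

$$\mathcal X=[A\ \ BF]\,\Delta+B\,\mathcal U .\tag{9}$$

As the ISM design of [1] requires, we assume from now on that $[\Delta;\mathcal U]$ has rank $z+m$. The data then determine $A$, $B$, and $F$.

### A. ISM Control

Given an ideal input $u_i^*$ and a constant $\Theta>\Gamma$, set

$$\begin{aligned}u_i&=u_i^*-\Theta\,\sigma_i/|\sigma_i|,\qquad \sigma_i=B^\top x_i+\zeta_i,\\ \dot\zeta_i&=-B^\top\big(Ax_i+BF\mathcal M(x_i)+Bu_i^*+d_i\big),\end{aligned}\tag{10}$$

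with $\sigma_i=0$ at switch-on. Then $\dot\sigma_i=B^\top B(\gamma_i-\Theta\sigma_i/|\sigma_i|)$, so $\sigma_i^\top(B^\top B)^{-1}\sigma_i$ cannot increase along Filippov solutions. As in [1], [2], it follows that $\sigma_i\equiv0$. The state thus obeys (1) with $u_i=u_i^*$ and $\gamma_i=0$.

### B. Design of the Ideal Controller

For $\rho>0$, consider the following SDP in $\Phi\succ0$, $Y$, and $G_2$:

$$\mathcal XG_2=0,\qquad\Delta G_2=\begin{bmatrix}0\\I\end{bmatrix},\qquad\Delta Y=\begin{bmatrix}\Phi\\0\end{bmatrix},\tag{11a}$$

$$\begin{bmatrix}\mathcal XY+Y^\top\mathcal X^\top+\rho^2I&\Phi\\ \Phi&-I\end{bmatrix}\preceq0 .\tag{11b}$$

The equalities (11a) are those of [1].

**Theorem 2 (Matching Design).** The SDP (11) is feasible for every $0<\rho<\varrho$. For any solution and any $r<\rho$, controller (10) with

$$u_i^*=\mathcal U\,[Y\Phi^{-1}\ \ G_2]\,\mathcal Z(x_i)$$

has $g(r,\infty)\le1/(\rho-r)$. When $e=0$, all networks with $\|D\|\le r$ satisfy $|x(t)|\le ce^{-\eta t}|x(0)|$ with common constants $c,\eta>0$.

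*Proof.* By (9) and (11a), the sliding motion is $\dot x_i=\mathcal XY\Phi^{-1}x_i+d_i$. For $\mathcal V=\sum_ix_i^\top\Phi^{-1}x_i$, inequality (11b) gives

$$\dot{\mathcal V}\le\sum_i\big(-|x_i|^2-\rho^2|\Phi^{-1}x_i|^2+2x_i^\top\Phi^{-1}d_i\big)\le-|x|^2+\rho^{-2}|Dx+e|^2 .$$

For $e=0$, this implies the exponential estimate. For $x(0)=0$, integration gives $\rho\|x\|\le r\|x\|+\|e\|$ on every finite interval, which proves the gain bound.

To prove feasibility, take $\rho<\rho'<\varrho$ and consider the form

$$\|\dot p+A^\top p\|^2-\rho'^2\|p\|^2$$

on real $p\in\mathcal P$. It is at least $(1-\rho'^2/\varrho^2)\|\dot p+A^\top p\|^2$, so it is coercive in $H^1$. Its minimum subject to $p(0)=p_0$ is therefore $p_0^\top Xp_0$, where $X=QXQ$ is symmetric and positive definite on $\ker B^\top$.

Compare the minimizer with the path that follows $p_0+tv$ for a time $h$ and is optimal afterward. Letting $h\to0$ gives

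$$|v+A^\top p_0|^2-\rho'^2|p_0|^2+2p_0^\top Xv\ge0\qquad\forall\,p_0,v\in\ker B^\top .\tag{12}$$

Set $\Phi=X-QAP-PA^\top Q+\nu P$, which is positive definite for large $\nu$. The vector $v=-A^\top p_0-\Phi p_0$ lies in $\ker B^\top$, and $p_0^\top Xv=p_0^\top\Phi v$. Substituting it into (12) gives

$$p_0^\top(A\Phi+\Phi A^\top+\Phi^2+\rho'^2I)p_0\le0\qquad\forall\,p_0\in\ker B^\top .$$

Since $\rho<\rho'$, Finsler's lemma provides $\beta>0$ with

$$A\Phi+\Phi A^\top+\Phi^2+\rho^2I-2\beta BB^\top\prec0 .$$

By the rank assumption, we can solve $[\Delta;\mathcal U]Y=[\Phi;0;-\beta B^\top]$ and $[\Delta;\mathcal U]G_2=[0;I;-F]$. By (9), these matrices satisfy (11). ∎

**Corollary 1 (Exact Limit Without a Common Clock).** With infima taken over all local controllers,

$$\inf g(r,\infty)=\inf g_a(r,\infty)=\begin{cases}1/(\varrho-r),&0<r<\varrho,\\ \infty,&r\ge\varrho .\end{cases}$$

*Proof.* Theorem 2 gives the upper bound.

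Conversely, suppose that $g=g_a(r,\infty)$ is finite. It is positive by (2). Take $r<r'<r+1/g$ and an acyclic network with $\|D'\|\le r'$ and $\gamma_i=0$. Its solutions from rest lie in $L^2$, by induction along the acyclic order.

Each of them also solves the network with coupling $(r/r')D'$ and disturbance $e+(1-r/r')D'x$. Thus

$$\|x\|\le g\|e\|+g(r'-r)\|x\|,$$

so $g_a(r',\infty)$ is finite. Applying (7) at $r'$ and letting $\delta\to\infty$ gives $r'\le\varrho$. Hence $r+1/g\le\varrho$. ∎

## V. Synchronized Framework

This section shows that the conclusion of Corollary 1 fails at zero skew whenever $\varrho<\tau$. Fix $0<r<\tau$.

Give each controller a state $\xi_i\in\mathbb R^n$, initially zero. Use (10) with

$$u_i^*=-F\mathcal M(x_i)+(B^\top B)^{-1}B^\top v_i',\qquad\dot\xi_i=v_i'' .$$

We write $A$, $P$, and $Q$ also for their block-diagonal copies. The sliding motion of $y=[x;\xi]$ under the input $v=[v';v'']$ is

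$$\dot y=\mathbf Ay+\mathbf Pv+\begin{bmatrix}e\\0\end{bmatrix},\qquad\mathbf A=\begin{bmatrix}A+D&0\\0&0\end{bmatrix},\quad\mathbf P=\begin{bmatrix}P&0\\0&I\end{bmatrix}.$$

To treat all networks at once, let $\mathfrak A$ be the Banach algebra of bounded families of complex $2nN\times2nN$ matrices, indexed by the pairs $(N,D)$ with $\|D\|\le r$. It carries the supremum norm. An element $L$ is *local* if it applies one fixed matrix to every $[x_i;\xi_i]$.

Let $\mathfrak S$ be the closed unital subalgebra generated by $\mathbf A$ and all $\mathbf PL$ with $L$ local. Let $\mathfrak J$ be the closed span of the products of these generators that contain a factor $\mathbf PL$. It is a two-sided ideal of $\mathfrak S$.

**Lemma 4 (Decay Modulo Feedback).** There are $T>0$ and $J\in\mathfrak J$ with $\|e^{\mathbf AT}+J\|<1/2$.

*Proof.* Fix $\lambda$ with $\operatorname{Re}\lambda\ge0$. For $t\in[0,1]$, put $\lambda_t=t\lambda+1-t$, $M_t=Q(\lambda_tI-tA)$, and

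$$W_t=\begin{bmatrix}M_t-tQD&P\\ I&-M_t^*\end{bmatrix}=(I-\mathbf P)(\lambda_tI-t\mathbf A)+\mathbf P\begin{bmatrix}0&P\\I&-M_t^*\end{bmatrix}.$$

This is a continuous path in $\mathfrak S$, and $W_0^2=I$.

Eliminating the first block of unknowns reduces the inversion of $W_t$ to that of $Z_t=(M_t-tQD)M_t^*+P$. For $t>0$, Definition 1 gives $|M_t^*\xi|\ge t\tau|Q\xi|$. Hence

$$\operatorname{Re}\xi^*Z_t\xi\ge|M_t^*\xi|\big(|M_t^*\xi|-tr|Q\xi|\big)+|P\xi|^2\ge t^2\tau(\tau-r)|Q\xi|^2+|P\xi|^2 .$$

This bound is uniform in $(N,D)$, so every $W_t$ is invertible in $\mathfrak A$.

The set of $t$ with $W_t^{-1}\in\mathfrak S$ contains $0$. It is closed by continuity of inversion and open by the Neumann series, so it contains $1$.

If $\mathfrak J=\mathfrak S$, the lemma is trivial. Otherwise, $W_1$ equals $\lambda I-\mathbf A$ modulo $\mathfrak J$. Since $\lambda$ was arbitrary, the image of $\mathbf A$ in $\mathfrak S/\mathfrak J$ has its spectrum in the open left half-plane. The spectral mapping theorem and Gelfand's formula show that the quotient norm of $e^{\mathbf AT}$ tends to zero as $T\to\infty$. ∎

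We next realize $J$ without communication. A *routine* is a finite list of instructions that all controllers execute simultaneously, using finitely many local registers. Each instruction does one of two things:

- It stores a real local linear combination of $y$ and the registers.
- It holds $v$ at a stored value for a prescribed time.

With $e=0$, a routine called with a stored vector $q$ maps $y$ to $R_yy+R_qq$, where $R_y,R_q\in\mathfrak A$. Subroutines use fresh registers, initialized to zero.

**Lemma 5 (Realization by Probing).** Some routine of positive duration, called with $q=0$, has $\|R_y\|<1/2$.

*Proof.* Let $\mathfrak K$ be the set of $J\in\mathfrak A$ such that $(I,J)$ is a limit of pairs $(R_y,R_q)$ of routines. The set $\mathfrak K$ is closed.

The pair of a composite routine depends continuously on the pairs of its subroutines. In a fixed finite composition, we may therefore treat the operation "add $Jq$ to $y$" as exact for $J\in\mathfrak K$, and pass to the limit afterward. This gives four properties, in which $L$ is real and local.

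1. $\mathbf PL\in\mathfrak K$. Hold $v=Lq/h$ for a time $h$, and let $h\to0$.
2. $\mathfrak K$ is a real vector space. Rescale $q$, and run two routines in succession.
3. If $J\in\mathfrak K$, then $\mathbf AJ\in\mathfrak K$. Add $Jq/h$, hold $v=0$ for a time $h$, and add $-Jq/h$. The result is $e^{\mathbf Ah}y+h^{-1}(e^{\mathbf Ah}-I)Jq$. Now let $h\to0$.
4. If $J\in\mathfrak K$, then $\mathbf PLJ\in\mathfrak K$. Add $Jq$, and store the observed change $q'=Jq$ of the state. Then add $-Jq$ and $\mathbf PLq'$.

Thus $\mathfrak K$ contains every real combination of real products that end in a factor $\mathbf PL$.

Approximate the element $J$ of Lemma 4 by a finite combination of products, and take real parts, which does not increase the norm. This gives $J_0,\dots,J_k\in\mathfrak K$ with

$$\Big\|e^{\mathbf AT}+\sum_{j=0}^kJ_j\mathbf A^j\Big\|<\frac12 .$$

The inequality persists when $\mathbf A^j$ is replaced by $h^{-j}(e^{\mathbf Ah}-I)^j$, for a small $h$ with $kh\le T$.

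The required routine first holds $v=0$ for the time $T$. From the samples $y(0),y(h),\dots,y(kh)$, it forms the finite differences $q_j=h^{-j}(e^{\mathbf Ah}-I)^jy(0)$. It then adds $J_0q_0,\dots,J_kq_k$, using sufficiently accurate subroutines. ∎

**Theorem 3 (Exact Limit With a Common Clock).** For $r>0$, a local controller with $g(r,0)<\infty$ exists if and only if $r<\tau$. In that case, it can be chosen so that, for $e=0$ and zero skew, all networks with $\|D\|\le r$ satisfy $|x(t)|\le ce^{-\eta t}|x(0)|$ with common constants $c,\eta>0$.

*Proof.* For $r<\tau$, repeat the routine of Lemma 5 periodically, clearing the registers each time. Let $y_l$ be the state at the start of the $l$-th period, and let $\varepsilon_l$ be the $L^2$ norm of $e$ over that period.

The routine has finitely many instructions, and $\|\mathbf A\|\le\|A\|+r$. So there is a constant $c_0$, independent of the network, such that

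$$|y_{l+1}|\le\tfrac12|y_l|+c_0\varepsilon_l,\qquad |y(t)|\le c_0(|y_l|+\varepsilon_l)\tag{13}$$

for all $t$ in that period. The gain bound and the exponential estimate follow.

For $r\ge\tau$, let $(\lambda,p)$ attain the minimum that defines $\tau$, and set $C=-\bar p\,p^\top(A-\lambda I)$. Then $\|C\|=\tau$ and $p^\top(A+C)=\lambda p^\top$.

Group four subsystems into $\chi_1=x_1+\mathrm ix_2$ and $\chi_2=x_3+\mathrm ix_4$. Feed $C\chi_2$ to the first group and $C\chi_1$ to the second. This is a real coupling of norm $\tau$ with zero diagonal blocks.

Whenever $e=0$, the scalar $\omega=p^\top(\chi_1+\chi_2)$ obeys $\dot\omega=\lambda\omega$, whatever the control inputs. A short disturbance pulse makes $\omega$ nonzero. Since $\operatorname{Re}\lambda\ge0$, the state is then not in $L^2$. ∎

## VI. Discussion

### A. Conservatism Analysis

In place of (11b), the SDP of [1] requires

$$\mathcal XY+Y^\top\mathcal X^\top+\mu I\preceq-\kappa\Phi ,$$

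and it sets $\alpha_1=\lambda_{\min}(\Phi^{-1})$. Since $\Phi\succeq\alpha_1\Phi^2$, multiplying $(\Phi,Y)$ by $\kappa\alpha_1$ gives a solution of (11) with $\rho^2=\kappa\mu\alpha_1$ and the same feedback.

Let $D_i$ be the $i$-th block row of $D$. With common constants, the test of [1] asks that, for each $j$, the sum of $\|D_i\|^2$ over the subsystems $i$ influenced by $j$ be less than $\kappa\mu\alpha_1$. This implies

$$\|D\|<\sqrt{\kappa\mu\alpha_1}\le\varrho ,$$

where the last inequality follows from Theorem 2 and Corollary 1.

The SDP (11) recovers the whole range $\|D\|<\varrho$. By Corollary 1, no choice of sliding manifold, adaptation law, or Lyapunov function can extend that range while keeping a size-independent gain under arbitrary clock offsets.

**Remark 2 (Exponential Estimates).** The limit also applies to size-independent decay estimates. Suppose the closed-loop subsystem is $\dot y_i=f(y_i,d_i)$, where $y_i$ includes the controller state, $f$ is globally Lipschitz, and $f(0,0)=0$. Suppose also that $|y(t)|\le ce^{-\eta t}|y(0)|$ for $e=0$ and all networks with $\|D\|\le r$.

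Choose a period $T$ with $ce^{-\eta T}\le1/2$. Gronwall's inequality gives (13), so the network gain is finite. Remark 1 and Corollary 1 then force $r<\varrho$.

### B. Scope of the Results

The limits are worst-case statements over couplings of a given norm. Theorem 1 does not cover controllers that are tuned to a particular $D$, have individual identifiers, read their neighbors' states separately, or exchange messages.

Above $\varrho$, Corollary 1 asserts unbounded amplification over networks of growing size and unrestricted degree. It does not assert that a particular finite network is unstable.

Theorem 3 is an existence result and gives no useful bound on the gains or the memory of the controller. We also do not know whether the exponent in (6) is attained for finite positive skew.

## VII. Case Study

Unstable chains are a familiar source of exponentially small margins (see, *e.g.*, [19]). For $a>0$ and $n\ge2$, consider the subsystem with coordinates $x^{(k)}$ and uncoupled dynamics

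$$\dot x^{(k)}=ax^{(k)}+x^{(k+1)}\quad(k<n),\qquad\dot x^{(n)}=F\mathcal M(x)+u+\gamma .\tag{14}$$

The benchmark of [1] is the case $n=2$, $a=1$.

**Lemma 6 (Margins of the Chain).** Subsystem (14) has $\tau=\sin(\pi/n)$, and $\varrho(\epsilon)\le(2(a-\epsilon))^{2-n}$ for $0\le\epsilon<a$.

*Proof.* Here $\ker B^\top=\{p:p_n=0\}$. Set $p_0=0$, so that the entries of $(A^\top-\lambda I)p$ are $(a-\lambda)p_k+p_{k-1}$.

The Gram matrix of this map is tridiagonal Toeplitz of order $n-1$. With $s=|a-\lambda|$, its least eigenvalue is $1+s^2-2s\cos(\pi/n)$. The minimum is $\sin^2(\pi/n)$, attained at $\lambda=a+\cos(\pi/n)$.

For the second claim, put $\alpha=a-\epsilon$, and let $L_{n-2}$ be the Laguerre polynomial of degree $n-2$. Define

$$p_{n-1}(t)=e^{-\alpha t}L_{n-2}(2\alpha t),\qquad p_{k-1}=-\dot p_k-\alpha p_k\quad(2\le k\le n-1).$$

Then $p_1=(2\alpha)^{n-2}e^{-\alpha t}$. All components of $\dot p+(A-\epsilon I)^\top p$ vanish except the last, which equals $p_{n-1}$. Since $\|p_{n-1}\|=\|e^{-\alpha t}\|$, we obtain

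$$\varrho(\epsilon)\le\|p_{n-1}\|/\|p_1\|=(2\alpha)^{2-n}.\qquad∎$$

For $n=2$, the last component alone has norm $\|p\|$ for every $p\in\mathcal P$, so $\varrho=\tau=1$. The fully connected example of [1] has $\|D\|=0.4995$, about half of the limit for any local controller. For $a=1$ and every larger order, the two limits differ, as Table I illustrates.

**Table I.** Coupling limits for (14) with $a=1$.

| Order $n$ | Arbitrary clock offsets ($\varrho$) | Common clock ($\tau$) |
|---|---|---|
| 2 | $1$ | $1$ |
| 3 | $\le2^{-1}$ | $0.866$ |
| 6 | $\le2^{-4}$ | $0.5$ |
| 12 | $\le2^{-10}$ | $0.259$ |
| 20 | $\le2^{-18}$ | $0.156$ |

The ratio $\tau/\varrho$ is also unbounded at the fixed order $n=3$, as $a\to\infty$.

For $n\ge3$, combining Lemma 6 with (6) shows that every local controller satisfies

$$1+r^2g(r,\delta)^2\ge\exp\!\big((2a-r^{-1/(n-2)})\,\delta\big).$$

For example, take $n=12$, $a=1$, and $r=1/4$. A synchronized controller achieves a finite gain, at a coupling at least $256$ times the limit for arbitrary offsets. Under skew $\delta$, every local controller has gain at least $4\sqrt{e^{0.85\delta}-1}$.

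## VIII. Conclusion

We determined how much unknown constant coupling identical local controllers can tolerate in homogeneous networks while keeping a size-independent $L_2$ gain. Under arbitrary clock offsets, the small-gain margin is the exact limit, and a data-driven ISM controller approaches the optimal gain. A common clock moves the limit to a Hautus-type margin, which can be exponentially larger. Between the two margins, the gain grows at least exponentially with the skew. The exact trade-off at finite skew and the limits for networks of bounded degree remain open.
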